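# Markov Abstractions for Flickering POMDPs: Deciding Existence in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A Markov abstraction maps the histories of a decision process to finitely many states without changing its dynamics. Ronca, Paludo Licks and De Giacomo learn one for a grid whose position sensor goes blank at random. We ask which flickering environments have a Markov abstraction, and whether they can be recognised efficiently. We characterise them by two spectral conditions, and we decide the conditions in deterministic polynomial time. The best bound available so far was polynomial space. The algorithm does not build the abstraction, which can need $n^n$ states for $n$ hidden states and whose minimum size is PSPACE-hard to compute. The same algorithm decides whether an arbitrary POMDP has finitely many beliefs from every hidden state, and whether a finitely generated semigroup of non-negative rational matrices is finite up to scalars.

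## 1 Introduction

An agent that does not see the state of its environment has to act on histories. Standard Reinforcement Learning (RL) becomes applicable again if the histories can be grouped into finitely many states that preserve the dynamics. [Ronca et al., 2022] calls such a grouping a *Markov abstraction*, and learns it with PAC guarantees. The guarantees presuppose that an abstraction exists. For a POMDP, that paper gives a sufficient condition: finitely many reachable beliefs. It illustrates the condition with Flickering Grid, where the observation of the position is sometimes replaced by a blank.

We ask how far the example extends. *Which flickering environments admit a Markov abstraction, and how hard is it to tell?* We allow arbitrary stochastic transitions and rewards, and any sensor that reveals the state with positive probability. The answer depends on the values of the probabilities, and the beliefs are too many to enumerate. We show that existence can nevertheless be decided in polynomial time. The key step is a trace identity of degree four. It shows that a defect in a matrix product of any length is visible in a fixed tensor power of the matrices, where it can be found by comparing growth rates.

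Flickering observations are a common benchmark [Hausknecht and Stone, 2015]. Planning under occasional revelations of the state is studied in [Belly et al., 2025]; that work uses belief supports, which are always finitely many. Our question is an instance of determinisability of weighted automata over $\mathbb Q$. [Bell and Smertnig, 2023] proves that problem decidable, and [Benalioua et al., 2024] solves it in doubly exponential time. [Jecker et al., 2024] gives a PSPACE bound for polynomially ambiguous automata, and [Guttenberg et al., 2026b] gives one for all automata. This is the best previous bound we know for our problem. Polynomial time is known for unambiguous automata, through the twins property [Mohri, 1997; Allauzen and Mohri, 2003; Jecker et al., 2024]. It does not cover our automata, which can be exponentially ambiguous. Finiteness of matrix semigroups is in polynomial time for non-negative integer entries [Weber and Seidl, 1991a], and in PSPACE for rational entries [Ait El Manssour et al., 2026]. Neither result allows for the normalisation that Bayes' rule performs.

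We borrow several ideas. Our characterisation is a twins property of Burnside type, and general theorems of that type are in [Guttenberg et al., 2026a; 2026b]. The graph on triples in Section 4 comes from [Weber and Seidl, 1991b]. Comparing two growth rates to certify a property of all matrix products goes back to [Protasov and Voynov, 2017]. Its explanation through Gibbs measures is in [Morris, 2018], building on [Feng and Käenmäki, 2011]. Those results concern the largest eigenvalue of a product, whereas we have to control all of them.

Every proof sketched in the text is given in full in the appendix.

## 2 Preliminaries

We write $\rho(M)$ for the spectral radius, $\|M\|$ for the Frobenius norm, and $M[I,J]$ for a submatrix. For functions on words, $f\lesssim g$ means $f\le Cg$ for a constant $C$, and $f\asymp g$ means $f\lesssim g\lesssim f$.

**Markov Abstractions.** Let $A,O,R$ be finite sets of actions, observations and rewards, and let $\Sigma=AOR$. A *history* is a word over $\Sigma$ that has positive probability given its actions. The *dynamics* $\mathbf D(\cdot|h,a)$ is the distribution of the next observation and reward, or of the termination symbol $\zeta$. A *Markov abstraction* is a map $\alpha$ from histories to a finite set $S$ such that $\alpha(h)$ determines $\mathbf D(\cdot|h,a)$ for every $a$. A process is a *Regular Decision Process* (RDP) if some Markov abstraction is computed by a finite automaton [Brafman and De Giacomo, 2019; Ronca et al., 2022].

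**POMDPs.** A POMDP has a set $X$ of $n$ hidden states and an initial state $x_0$. We discard the states that are unreachable from $x_0$. Let $M_{aor}(x,x')$ be the probability that action $a$ in state $x$ yields $o$, $r$ and the next state $x'$. For a word $w$, let $M_w$ be the product of the matrices of its letters. The *belief* $b_h$ is row $x_0$ of $M_h$, normalised. A family $(M_\sigma)_{\sigma\in\Sigma}$ of non-negative matrices is *belief-finite* if the rows of all the $M_w$ lie on finitely many lines. For a POMDP, this means finitely many beliefs from every hidden state. In algorithmic statements, entries are rationals written in binary.

**Non-negative Matrices.** The *pattern* of $M\ge0$ is the graph with an edge $(p,q)$ whenever $M(p,q)>0$. It is *idempotent* if $M^2$ has the same pattern; some power of $M$ always has an idempotent pattern. A *class* is a strongly connected component $K$ that contains a cycle, and its *radius* is $\rho_K(M)=\rho(M[K,K])$. The non-zero eigenvalues of $M$ are those of the blocks $M[K,K]$. By Perron–Frobenius theory, if $K$ has period $d$, then the eigenvalues of maximum modulus of its block are simple, and they are $\rho_K$ times the $d$-th roots of unity. Also, $M[K,K]^k$ is a direct sum of irreducible blocks of radius $\rho_K^k$.

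**Representations.** A *representation* $V$ of a finite alphabet $\Gamma$ assigns a complex square matrix to each letter, and is extended to words by multiplication. It acts on column vectors. It is *irreducible* if it has no non-trivial invariant subspace and is not zero on every letter. In a suitable basis $V$ is block triangular, with diagonal blocks that are irreducible or zero. The irreducible blocks are the *factors* of $V$. Tensor products are taken letter by letter. The *growth rate* of $V$ is
$$\Lambda(V)=\lim_{k\to\infty}\Big(\sum_{w\in\Gamma^k}\|V(w)\|^2\Big)^{1/k}=\rho\Big(\sum_{e\in\Gamma}V(e)\otimes\overline{V(e)}\Big).\tag{1}$$
The second equality holds because the sum over $\Gamma^k$ is $\operatorname{tr}\Psi^k(I)$ for the positive map $\Psi(F)=\sum_eV(e)FV(e)^*$. By submultiplicativity, that sum is at least $\Lambda(V)^k$.

## 3 Markov Abstractions of Flickering POMDPs

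**Definition 1.** A *flickering POMDP* consists of an MDP with dynamics $\mathbf T(x'r|x,a)$ and a sensor $\mathbf O(o|a,x')$. For each $a$ and $x$, there must be an observation $o_{a,x}$ such that $\mathbf O(o_{a,x}|a,x')>0$ exactly when $x'=x$. Its matrices are $M_{aor}(x,x')=\mathbf T(x'r|x,a)\,\mathbf O(o|a,x')$.

The remaining observations are unrestricted. They may be blanks or noisy readings, with probabilities that depend on the state.

**Theorem 1.** *For a flickering POMDP the following are equivalent: (i) it admits a Markov abstraction; (ii) it has finitely many beliefs; (iii) it is an RDP; (iv) its matrices are belief-finite.*

*Proof.* Beliefs determine the dynamics and are updated letter by letter, so (ii) implies (iii), which implies (i).

Assume (i), and let $T_{ar}(x,x')=\mathbf T(x'r|x,a)$. Then $\mathbf D(o_{a,x}r|h,a)=(b_hT_{ar})(x)\,\mathbf O(o_{a,x}|a,x)$. Thus $\alpha(h)$ determines $b_hT_{ar}$, and hence $b_{haor}$. There are at most $1+|S||\Sigma|$ beliefs, which gives (ii).

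Finally, every hidden state is known with certainty after some history. So the beliefs are exactly the normalised non-zero rows of the $M_w$, and (ii) is equivalent to (iv). ∎

In [Ronca et al., 2022] the sensor reads the state *before* the transition. Theorem 1 also holds for flickering sensors of that kind. The dynamics then determines $b_h$ directly. In (iv) one uses matrices on $X\times A$: the letter $a'or$ leads from $(x,a)$ to $(x',a')$ with weight $\mathbf T(x'|x,a)\mathbf O(o|x',a')\mathbf R(r|x',a',o)$. A normalised row is now a posterior on the last state-action pair. It determines the current belief, and it is determined by the previous belief and the last letter.

**Definition 2.** A square matrix is *flat* if all its non-zero eigenvalues have the same modulus. A non-negative matrix is *tame* if the block of each class is flat and no path leads from one class to another. States $p,q$ are *siblings* if some row of some $M_w$, with $w\in\Sigma^*$, is positive at both.

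**Theorem 2.** *A family of non-negative matrices is belief-finite if and only if, for every non-empty word $w$:*

- **(tameness)** *$M_w$ is tame;*
- **(twins)** *if siblings $p,q$ lie in classes $K,K'$ of $M_w$, then $\rho_K(M_w)=\rho_{K'}(M_w)$.*

*Proof sketch.* If a condition fails, repeating $w$ produces infinitely many beliefs. Conversely, a long word contains many consecutive subwords with the same idempotent pattern. By tameness their product has rank one on each class. By the twins condition, deleting the middle subword only rescales each row. ∎

### 3.1 Examples

**Deterministic Moves.** If the hidden transitions are deterministic, every row has at most one non-zero entry. Classes are cycles without exits, and no two distinct states are siblings. An abstraction exists for every sensor.

**Slippery Moves.** Take two cells and one action, which changes cell with probability $\epsilon$. Let rewards, termination and blanks be independent of the cell. The matrix of a blank has eigenvalues proportional to $1$ and $1-2\epsilon$. An abstraction exists exactly when $\epsilon\in\{0,\frac12,1\}$.

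**Uneven Flicker.** Let one action place the agent in either of two cells at random, and let another action wait. Every product is tame. If the cells go blank with different positive probabilities, the twins condition fails: each further blank changes the odds between them.

## 4 Our Approach to Deciding Existence

The conditions of Theorem 2 range over infinitely many words. We replace them by two tests on growth rates, applied to one representation $B$ that we now define.

Consider the following graph on $X^3$. It has an edge labelled $\sigma$ from $t$ to $t'$ whenever $M_\sigma(t_i,t'_i)>0$ for $i=1,2,3$. For distinct siblings $p,q$, it also has a *return edge* $\#_{pq}$ from $(p,q,q)$ to $(p,p,q)$, labelled by the empty word. Let $\Gamma$ be the set of edges, and let $\mathrm{Sib}(p)$ be the set of siblings of $p$.

The matrices of $B$ are indexed by the pairs $(t,x)$ with $x\in\mathrm{Sib}(t_1)$. For an edge $e$ from $t$ to $t'$ with label $w$, set
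$$B(e)\big((t,x),(t',x')\big)=M_w(x,x'),$$
and let all other entries be zero. Let $W=B\otimes B$. For distinct siblings $p,q$, let $d_{pq}=e_i\otimes e_j-e_j\otimes e_i$, where $i=((p,p,q),p)$ and $j=((p,p,q),q)$. A *witness for $(p,q)$* is a word $v\in\Gamma^*\#_{pq}$ such that $W(v)^md_{pq}\ne0$ for all $m$.

**Lemma 1.** *Tameness holds if and only if no pair has a witness. If it holds, then every $B(w)$ is tame, and the twins condition holds if and only if every $B(w)$ is flat.*

### 4.1 First Test: Equal Growth

The first test requires
$$\Lambda(Z^{\otimes2}\otimes B^{\otimes16})\le\Lambda(Z^{\otimes4})\quad\text{for every factor $Z$ of }B^{\otimes8}.\tag{2}$$
Call $B$ *tight* if $\rho(U(w))\in\{0,\rho(B(w))^4\}$ for every factor $U$ of $B^{\otimes4}$ and every word $w$.

**Lemma 2.** *If every $B(w)$ is flat, then (2) holds. If (2) holds, then $B$ is tight.*

*Proof sketch.* Under flatness, the two representations in (2) have the same spectral radius on each word. In the other direction, (2) forces equality in a Cauchy–Schwarz inequality. Two Gibbs measures must then coincide, which turns a bound on averages into a bound on every word. ∎

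Tightness constrains only the largest eigenvalue in each factor. The next lemma shows that this controls all eigenvalues.

**Lemma 3.** *If $B$ is tight and every $B(w)$ is tame, then every $B(w)$ is flat.*

*Proof sketch.* Among the limits of rescaled products, take a non-flat matrix $F$ of least rank, and pass to a suitable power. The quartic polynomial
$$\Phi(G)=\operatorname{tr}\big((FG)^2\big)\big(\operatorname{tr}F^2G\big)^2-\operatorname{tr}\big((F^2G)^2\big)\big(\operatorname{tr}FG\big)^2\tag{3}$$
vanishes on all limits $G$ of smaller rank. Tightness makes some $(F^m)^{\otimes4}$ a linear combination of such $G^{\otimes4}$. Hence $\Phi(F^m)=0$, which is impossible when $F$ is not flat. ∎

### 4.2 Second Test: Absence of Witnesses

Let $p,q$ be distinct siblings, and let $U$ be a factor of $W$. The vectors $U(w)\xi\otimes W(w)d_{pq}$, for $w\in\Gamma^*\#_{pq}$ and arbitrary $\xi$, span an invariant subspace of $U\otimes W$. Let $Y_{U,p,q}$ be the restriction to that subspace. The second test requires
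$$\Lambda(Y_{U,p,q})<\Lambda(U^{\otimes2})\quad\text{for all such }U,p,q.\tag{4}$$

**Lemma 4.** *If every $B(w)$ is flat and no pair has a witness, then (4) holds. If $B$ is tight and (4) holds, then no pair has a witness.*

*Proof sketch.* Without witnesses, some word annihilates $Y_{U,p,q}$ but not $U$, and this lowers the growth rate. In the other direction, a witness of least rank yields a factor $U$ that vanishes on all words of smaller rank. For this $U$, some factor of $Y_{U,p,q}$ survives every word that $U$ survives. By tightness it grows at least as fast as $U^{\otimes2}$. ∎

### 4.3 Overall Approach

> **Algorithm 1.** Input: non-negative rational matrices $(M_\sigma)$.
> 1. Compute the siblings, the representation $B$, and the factors of $B^{\otimes2}$ and $B^{\otimes8}$.
> 2. If (2) fails, reject.
> 3. If (4) fails, reject.
> 4. Accept.

**Theorem 3.** *Algorithm 1 decides belief-finiteness in deterministic polynomial time. In particular, it decides in polynomial time whether a flickering POMDP admits a Markov abstraction, and whether an arbitrary POMDP has finitely many beliefs from every hidden state.*

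*Proof.* Suppose the family is belief-finite. By Theorem 2 and Lemma 1, there is no witness and every $B(w)$ is flat. Both tests pass by Lemmas 2 and 4.

Suppose both tests pass. Then $B$ is tight by Lemma 2, and there is no witness by Lemma 4. By Lemma 1, tameness holds and every $B(w)$ is tame. Lemma 3 shows that every $B(w)$ is flat, so the twins condition holds. Theorem 2 gives belief-finiteness, and Theorem 1 gives the claim on abstractions.

We turn to the running time. Siblings are found by reachability in $X^2$. The matrices of $B$ have order at most $n^4$, and $|\Gamma|\le n^6|\Sigma|+n^2$. So every fixed tensor power has polynomial size. A basis of the $\mathbb Q$-algebra it generates is found by extending words until their span stabilises. The radical of a finite-dimensional $\mathbb Q$-algebra, and the simple components of the quotient, are computable in deterministic polynomial time [Friedl and Rónyai, 1985].

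View each component as a vector space over its centre, which is a number field of polynomial degree. For each complex embedding of the centre, left multiplication gives a direct sum of copies of one factor, or is zero on all letters. Every factor arises in this way. Using several copies changes none of the growth rates in (2) and (4).

The space of $Y_{U,p,q}$ is also found by extending words. By (1), each growth rate is the spectral radius of a matrix of polynomial size. Its entries lie in the field generated by an embedded centre and its complex conjugate, which again has polynomial degree. Such algebraic numbers can be compared exactly in polynomial time. ∎

**Corollary 1.** *It is decidable in polynomial time whether finitely many non-negative rational matrices generate a semigroup that is finite up to scalars.*

*Proof.* Replace $M_\sigma$ by $I\otimes M_\sigma$. Add one state and one letter. The only non-zero row of the new letter is that of the new state, and it lists the entries of $I$. Up to padding with zeros, a non-zero row of a non-empty product is either a row of some $M_w$ or the list of all entries of some $M_w$, and all such lists occur. So the new family is belief-finite exactly when the semigroup is finite up to scalars. ∎

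## 5 The Size of the Abstraction

Algorithm 1 could not be replaced by one that constructs the abstraction. Even counting its states is hard.

**Theorem 4.** *For every $n$, some flickering POMDP with $n$ hidden states and five actions has a smallest Markov abstraction with $n^n$ states. Computing the smallest size is PSPACE-hard under polynomial-time Turing reductions.*

*Proof.* Let $f_1,\dots,f_m$ be maps on $X=\{1,\dots,n\}$. There is one action for each map, one for the identity, and one that draws the next state from the distribution $\theta(x)\propto2^x$. Rewards are zero, and each step terminates with probability $1/2$. The sensor shows the state with probability $1/2$, and a blank otherwise.

The beliefs are the point masses and the images of $\theta$ under the monoid generated by the $f_i$. Distinct maps give distinct images, because $\theta$ has distinct subset sums. The dynamics under the identity action determines the belief. So the smallest abstraction has $n$ states, plus one for each non-constant map in the monoid. Three maps generate all maps on $X$, which gives $n^n$.

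Membership of a map $f$ in such a monoid is PSPACE-complete [Kozen, 1977]. Add a new point fixed by $f$ and all the $f_i$, so that no constant map arises. Then $f$ is a member exactly when adding it as an action leaves the smallest size unchanged. ∎

## 6 Conclusion and Future Work

For flickering POMDPs, finiteness of the set of beliefs is necessary as well as sufficient for a Markov abstraction, and it can be decided in polynomial time. So, given a model of such an environment, the assumption behind learning a Markov abstraction can be checked without enumerating beliefs.

The result has two limits. First, the degree of the polynomial is very large, and a practical test remains to be found. Second, we do not settle existence for arbitrary POMDPs with one initial state, where polynomial space remains the best bound we know. There, distinct beliefs can make the same predictions, and the defects of a matrix that is not tame may never affect a reachable belief.

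## A Proofs

### A.1 Tame Matrices

A *link* of $M$ is a pair $(p,q)$ of distinct states with $M(p,p),M(p,q),M(q,q)>0$.

**Lemma 5.** *Let $M\ge0$ have order $n$.*

*(a) For each $k\ge1$, $M$ is tame if and only if $M^k$ is.*

*(b) If $M$ is tame and has a link $(p,q)$, then columns $p,q$ of $M^n$ are linearly dependent.*

*(c) If $M$ is not tame, some power $N$ of $M$ has a link $(p,q)$ such that columns $p,q$ of every $N^m$ are independent, even on the rows reachable from $p$ in $N$.*

*(d) The closure of a semigroup of tame matrices consists of tame matrices.*

*Proof.* (a) Each class $K$ of $M$ splits into classes of $M^k$ of equal radius, with no path between them. So its block is flat exactly when their blocks are. A path between two classes of $M$ can be prolonged inside a class until its length is a multiple of $k$.

(b) The states $p,q$ lie in one class $K$, of period one. Its block is flat, so it has a single non-zero eigenvalue, which is simple. Hence $M[K,K]^n$ has rank one. A path of length $2n$ ending in $K$ meets no other class, so it lies in $K$ from step $n$ on. Thus $M^{2n}[X,K]=M^n[X,K]\,M[K,K]^n$ has rank one. Finally, $\ker M^{2n}=\ker M^n$.

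(c) Let $N$ be a power with idempotent pattern. It is not tame, by (a). If a path joins states $p,q$ of different classes, then $N^m[\{p,q\},\{p,q\}]$ is triangular with positive diagonal. Otherwise some positive block $N[K,K]$ is not flat. Then $N[K,K]^n$ has two independent columns $p,q$. They are independent in every power of the block, since every such power has its kernel inside $\ker N[K,K]^n$.

(d) Property (b) says that $M(p,p)M(p,q)M(q,q)$ times each $2\times2$ minor of columns $p,q$ of $M^n$ is zero. These identities pass to the closure. The closure is closed under powers, so (c) applies. ∎

**Lemma 6.** *Let $\mathcal T$ be a semigroup of tame matrices of order $n$ with a common pattern, and let $\ell=n^2+2n$. Every product of $\ell$ elements of $\mathcal T$ has the form $\sum_Kc_Kr_K$, summed over the classes. Here $c_K\ge0$ is a column whose support is the set of states that reach $K$, and $r_K\ge0$ is a row whose support is the set of states reachable from $K$.*

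*Proof.* The map $T\mapsto T[K,K]$ is multiplicative on $\mathcal T$. Each block is positive and flat, so its second exterior power is nilpotent. By Levitzki's theorem, a semigroup of nilpotent matrices is simultaneously strictly triangularisable [Radjavi and Rosenthal, 2000]. Hence $G[K,K]$ has rank one whenever $G$ is a product of $n^2$ elements.

Write the given product as $F_1GF_2$, with $n$ elements in each $F_i$. A path of length $\ell$ meets a class in its first $n$ steps, and another in its last $n$ steps. By tameness these are the same class, and the path stays in it in between. So the product equals $\sum_KF_1[X,K]\,G[K,K]\,F_2[K,X]$. ∎

The supports give $r_Kc_{K'}=0$ for $K\ne K'$. In particular, every tame matrix has a power $N$ such that
$$N^k=\sum_K\rho_K^{\,k-1}c_Kr_K\quad(k\ge1),\qquad\rho_K=\rho_K(N)=r_Kc_K.\tag{5}$$

### A.2 Proof of Theorem 2

*Tameness is necessary.* Suppose the family is belief-finite. The lines spanned by a given row of $M_w,M_w^2,\dots$ are eventually periodic, or the row is eventually zero. So some power $N$ of $M_w$ has an idempotent pattern, and each of its rows is zero or a left eigenvector of $N$ with positive eigenvalue.

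Suppose $N$ is not tame. Choose $p$ in a class that is not flat or that has a path to another class. Let $b$ be row $p$ of $N$, with eigenvalue $\lambda$. Its support $D$ is the set of states reachable from $p$, and $N[D,D]$ is not tame. Let $\lambda_x$ be the eigenvalue of a non-zero row $N(x,\cdot)$. For all $k\ge1$,
$$\lambda^kb=bN^k=\sum_{x\in D,\ N(x,\cdot)\ne0}b(x)\,\lambda_x^{k-1}N(x,\cdot).$$
Summing the entries expresses $\lambda^k$ as a positive combination of the $\lambda_x^k$, so all these $\lambda_x$ equal $\lambda$. Hence $F=N[D,D]/\lambda$ satisfies $F^2=F$.

The class blocks of $F$ are idempotent, and so they are flat. Suppose a path joins states $x,y$ of different classes. Counting the paths that pass directly from $x$ to $y$, according to the step at which they do so, gives
$$F(x,y)=F^k(x,y)\ge(k-2)F(x,x)F(x,y)F(y,y)$$
for all $k\ge3$. The three entries are positive, so this is impossible. Thus $F$ is tame, a contradiction. By Lemma 5(a), $M_w$ is tame.

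*The twins condition is necessary.* Let $b$ be a row of a product that is positive at $p$ and $q$. Take a power $N$ of $M_w$ satisfying (5), and let $K,K'$ be the classes of $p,q$ in $N$. Then $(bN^k)(p)/(bN^k)(q)$ is a positive constant times $(\rho_K/\rho_{K'})^k$. It takes finitely many values, so the radii agree for $N$, and hence for $M_w$.

*The conditions are sufficient.* By Ramsey's theorem, every sufficiently long word has the form $u\,w_1\cdots w_{2\ell+1}u'$, where the $w_i$ are non-empty and the $M_{w_i}$ have the same idempotent pattern. Let $F=M_{w_1\cdots w_\ell}$, $H=M_{w_{\ell+1}}$ and $F'=M_{w_{\ell+2}\cdots w_{2\ell+1}}$. By Lemma 6, $F=\sum c_Kr_K$ and $F'=\sum c'_Kr'_K$. No path joins different classes, so
$$FHF'=\sum_K(r_KHc'_K)\,c_Kr'_K,\qquad FF'=\sum_K(r_Kc'_K)\,c_Kr'_K.$$
Comparing the blocks at $K$, the ratio of the two coefficients is $\rho_K(FHF')/\rho_K(FF')$.

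Let $b$ be a row of $M_u$. The row $bF$ is positive on every class with $bc_K>0$, so the states of these classes are siblings. By the twins condition, the ratio is the same for all these classes. Thus $bFHF'$ is a positive multiple of $bFF'$, and $w_{\ell+1}$ can be deleted. Repeating the argument, every row is a multiple of a row of a product of bounded length. ∎

### A.3 Proof of Lemma 1

If $M_\sigma(p,p')>0$, then the $\sigma$-successors of $\mathrm{Sib}(p)$ lie in $\mathrm{Sib}(p')$. So, for a walk $v$ from $t$ to $t'$ with label $w$, the matrix $B(v)$ consists of the single block $M_w[\mathrm{Sib}(t_1),\mathrm{Sib}(t'_1)]$. If a non-empty word $v$ is not a closed walk, then $B(v)^2=0$. A non-empty closed walk has a non-empty label, since two return edges cannot be consecutive. Note also that $W(v)d_{pq}=0$ exactly when the two columns of $B(v)$ named in $d_{pq}$ are dependent.

Let $v\in\Gamma^*\#_{pq}$ be a closed walk with label $w$. Its first and third coordinates give $M_w(p,p)>0$ and $M_w(q,q)>0$. Following the second coordinate up to the first return edge, and the third afterwards, gives $M_w(p,q)>0$. If $M_w$ is tame, then $v$ is not a witness, by Lemma 5(b).

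If tameness fails, take a product $M_w$ and a link $(p,q)$ as in Lemma 5(c). The three paths of the link, followed by $\#_{pq}$, form a closed walk with label $w$. It is a witness, because the states reachable from $p$ in $M_w$ lie in $\mathrm{Sib}(p)$.

Now assume tameness, and take a closed walk $v$ at $t$ with label $w$. The classes of $B(v)$ are the classes of $M_w$ inside $\mathrm{Sib}(t_1)$, so $B(v)$ is tame. One of them contains $t_1$. Under the twins condition they all have its radius, so $B(v)$ is flat.

Conversely, let siblings $p,q$ lie in classes $K,K'$ of $M_w$. Some $w^k$ labels a closed walk $v$ at $(p,p,p)$. Both $\rho_K^k$ and $\rho_{K'}^k$ are eigenvalues of $B(v)$, so flatness makes them equal. ∎

### A.4 Facts on Representations

Write $|V|$ for the function $w\mapsto\|V(w)\|$. Norms and spectral radii are multiplicative under tensor products. If $U$ is a factor of $V$, then $|U|\lesssim|V|$, and $V(w)\mapsto U(w)$ extends to a homomorphism on the algebra spanned by $V(\Gamma^*)$.

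**(F1)** *Burnside's theorem* [Radjavi and Rosenthal, 2000]. A non-zero irreducible semigroup of complex matrices spans the full matrix algebra.

**(F2)** [Feng and Käenmäki, 2011, Theorem 1.7(ii)]. $\Lambda(V)$ is the maximum of $\Lambda(U)$ over the factors $U$ of $V$, and it is zero if there are none.

**(F3)** [Feng and Käenmäki, 2011, Proposition 1.2 and its proof]. Let $U$ be irreducible, let $s>0$, and let $\lambda=\lim_k(\sum_{w\in\Gamma^k}\|U(w)\|^s)^{1/k}$. Then $\lambda>0$, and there is an ergodic shift-invariant probability measure $\mu_{U,s}$ on $\Gamma^{\mathbb N}$ whose cylinders satisfy $\mu_{U,s}[w]\asymp\|U(w)\|^s\lambda^{-|w|}$.

**(F4)** If $\mu,\nu$ are ergodic and $\inf_k\sum_{w\in\Gamma^k}\sqrt{\mu[w]\nu[w]}>0$, then $\mu=\nu$.

Indeed, if they differ on a cylinder, the ergodic theorem gives sets $G_k\subseteq\Gamma^k$ with $\mu(G_k)\to1$ and $\nu(G_k)\to0$. The sum is at most $\sqrt{\nu(G_k)}+\sqrt{1-\mu(G_k)}$.

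**(F5)** If $\rho(V(w))\le\rho(V'(w))$ for all $w$, then $|U|\lesssim|V'|$ for every factor $U$ of $V$, and $\Lambda(V)\le\Lambda(V')$.

Indeed, by (F1), finitely many matrices $U(\eta)$ span the matrix algebra. Hence
$$\|U(w)\|\lesssim\max_\eta|\operatorname{tr}U(\eta w)|\lesssim\max_\eta\rho(V'(\eta w))\lesssim\|V'(w)\|.$$
The claim on $\Lambda$ follows by (F2).

**(F6)** Let $\mathbb A$ be the span of $V(\Gamma^*)$, let $\mathbb J$ be a two-sided ideal of $\mathbb A$, and let $a$ lie in the span of $V(\Gamma^+)$. If $a$ is nilpotent in every factor that vanishes on $\mathbb J$, then some power of $a$ lies in $\mathbb J$.

Indeed, each simple $\mathbb A$-module is a factor of $V$ or is annihilated by all letters. So $a$ is nilpotent in every simple module of $\mathbb A/\mathbb J$, and the radical of that algebra is nilpotent.

### A.5 Proof of Lemma 2

If every $B(w)$ is flat, then $\rho(Z(w))\in\{0,\rho(B(w))^8\}$. The two representations in (2) have equal spectral radii on every word, and (F5) gives (2).

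Assume (2), and let $V=B^{\otimes4}$. Let $U$ be a factor of $V$, and let $v$ be a non-empty word with $\rho(U(v))>0$. Choose a factor $Z$ of $U\otimes V$ with
$$\rho(Z(v))=\rho(U(v))\,\rho(V(v)).\tag{6}$$
It is a factor of $B^{\otimes8}$. Put $\lambda=\Lambda(Z^{\otimes4})$ and $H=Z\otimes U\otimes U$. From $|Z|\lesssim|U||V|$ and $|U|\lesssim|V|$ we get
$$|Z|^8\lesssim|Z|^5|U|^2|V|^4=\big(|Z|^4|H|^2\big)^{1/2}\big(|Z|^4|V|^8\big)^{1/2}.$$
Sum over $\Gamma^k$ and apply the Cauchy–Schwarz inequality. This gives $\lambda^2\le\Lambda(Z^{\otimes2}\otimes H)\,\Lambda(Z^{\otimes2}\otimes V^{\otimes4})$. By (2), $\Lambda(Z^{\otimes2}\otimes H)\ge\lambda$. By (F2), some factor $Y$ of $H$ has $\Lambda(Z^{\otimes2}\otimes Y)\ge\lambda$. Also $|Y|\lesssim|Z||V|^2$, so (2) shows that $\lambda'=\Lambda(Y^{\otimes2})$ is at most $\lambda$.

Let $\mu=\mu_{Z,8}$ and $\nu=\mu_{Y,4}$. Uniformly in $k$,
$$1\ge\sum_{w\in\Gamma^k}\sqrt{\mu[w]\nu[w]}\gtrsim(\lambda\lambda')^{-k/2}\sum_{w\in\Gamma^k}\|Z(w)\|^4\|Y(w)\|^2\ge(\lambda/\lambda')^{k/2}.$$
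So $\lambda'=\lambda$, and $\mu=\nu$ by (F4). Therefore $|Z|^2\asymp|Y|\lesssim|Z||U|^2$, which gives $|Z|\lesssim|U|^2$. Applied to the powers of $v$, this yields $\rho(Z(v))\le\rho(U(v))^2$. By (6), $\rho(V(v))\le\rho(U(v))$. The reverse inequality holds for every factor. ∎

### A.6 Proof of Lemma 3

Let $\mathcal S$ be the closure of $\{cB(w):c>0,\ w\in\Gamma^+\}$. It is a semigroup of tame matrices, by Lemma 5(d). For $G\in\mathcal S$, the matrix $G^{\otimes4}$ lies in the span of $B^{\otimes4}(\Gamma^+)$. So each factor $U$ of $B^{\otimes4}$ defines a continuous multiplicative map $G\mapsto U(G)$ on $\mathcal S$. By tightness and continuity,
$$\rho(U(G))\in\{0,\rho(G)^4\}\qquad(G\in\mathcal S).\tag{7}$$

Suppose $\mathcal S$ has a non-flat element, and choose one, $F$, of least rank. Its powers are not flat and have no larger rank. So we may assume that $F$ satisfies (5), and we scale it so that $\rho(F)=1$. Its non-zero eigenvalues are the radii $\rho_K$, which are not all equal. The limit
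$$P=\lim_kF^k=\sum_{K:\rho_K=1}c_Kr_K$$
lies in $\mathcal S$ and has smaller rank than $F$.

If $U(F)$ is not nilpotent, then $\rho(U(F))=1$ by (7), and so $\rho(U(P))=1$. Apply (F6) to the ideal generated by $P^{\otimes4}$. For some $m\ge1$, it gives
$$(F^m)^{\otimes4}\in\operatorname{span}\{G^{\otimes4}:G=B(\eta)PB(\eta'),\ \eta,\eta'\in\Gamma^*\}.\tag{8}$$

Take $G$ as in (8). The matrices $FG$ and $F^2G$ lie in $\mathcal S$ and have smaller rank than $F$, so they are flat. They have the same pattern, since $F$ and $F^2$ do. A flat non-negative matrix $T$ satisfies $\operatorname{tr}(T^j)=n_j\rho(T)^j$, where $n_j$ is the sum of the periods of the classes whose period divides $j$. This number depends only on the pattern. So both terms of (3) equal $n_2n_1^2\rho(FG)^2\rho(F^2G)^2$, and $\Phi(G)=0$.

The polynomial $\Phi$ is homogeneous of degree four, so it is a linear function of $G^{\otimes4}$. By (8), $\Phi(F^m)=0$. With $\psi(s)=\log\sum_K\rho_K^s$, this says that $\psi(2s)-2\psi(s)$ has the same value at $s=m+1$ and $s=m+2$. But $\psi$ is strictly convex, because the radii are not all equal. So the derivative $2(\psi'(2s)-\psi'(s))$ is positive for $s>0$, a contradiction. ∎

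### A.7 Proof of Lemma 4

Fix $p,q$, and write $\#$ for $\#_{pq}$ and $d$ for $d_{pq}$.

**First claim.** Let $U$ be a factor of $W$, and let $Y=Y_{U,p,q}$. Among the non-empty words with $U(u)\ne0$, choose $u$ so that $W(u)$ has least rank. We show that $Y(u)=0$. It suffices to show that $W(w)d=0$ for each $w\in u\Gamma^*\#$ with $U(w)\ne0$.

By (F1), there is a word $\eta$ with $\operatorname{tr}U(\eta w)\ne0$. No power of $U(\eta w)$ is zero, so for all $m\ge1$,
$$\operatorname{rank}W(\eta w)^m\ge\operatorname{rank}W(u)\ge\operatorname{rank}W(w).$$
The inclusion $\ker W(w)\subseteq\ker W(\eta w)^m$ is therefore an equality. Since $\eta w$ is not a witness, $W(w)d=0$.

Suppose $\Lambda(Y)\ge\Lambda(U^{\otimes2})$, and take a factor $Y'$ of $Y$ with $\Lambda(Y')=\Lambda(Y)$. Flatness gives $\rho(Y(w))\le\rho(U(w))\rho(W(w))=\rho(U(w))^2$. By (F5), $|Y'|\lesssim|U|^2$ and $\Lambda(Y')=\Lambda(U^{\otimes2})$. Hence $\mu_{Y',2}[w]\lesssim\mu_{U,4}[w]$, and the two measures are equal by (F4). But $\mu_{Y',2}[u]=0<\mu_{U,4}[u]$. This contradiction proves (4).

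**Second claim.** Assume that $B$ is tight and that $(p,q)$ has a witness. We show that (4) fails. Choose a witness $v$ for which $r=\operatorname{rank}W(v)$ is least. Its powers are witnesses, so they have rank $r$. Hence the space splits as $E\oplus\ker W(v)$, where $E$ is the image of $W(v)$. The component $d_1$ of $d$ in $E$ is non-zero. Let $\mathcal I$ be the set of words $w$ with $\operatorname{rank}W(w)<r$.

*Step 1: some factor $U$ of $W$ vanishes on $\mathcal I$ and has $U(v)$ not nilpotent.* Otherwise, by (F6), a power of $W(v)$ lies in the span of $W(\mathcal I)$. Let $\mathcal T$ be the semigroup of the restrictions $W(vwv)|_E$, for $w\in\mathcal I$. Its span is an algebra that contains an invertible operator, and hence the identity. No such word $vwv$ is a witness, so every element of $\mathcal T$ has a power that annihilates $d_1$.

The span of $\mathcal Td_1$ is a module that contains $d_1$ and is generated by it. Pass to a simple quotient, in which the image $\bar d$ of $d_1$ is non-zero. There, choose $T_1\in\mathcal T$ of least non-zero rank. By (F1), there are $T_2,T_3\in\mathcal T$ with $T_1T_2\bar d\ne0$ and $\operatorname{tr}(T_3T_1T_2)\ne0$. All powers of $T_3T_1T_2$ are non-zero. By minimality of the rank, they have the same kernel as $T_1T_2$. So none of them annihilates $\bar d$, a contradiction.

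*Step 2: this $U$ violates (4).* Let $Y=Y_{U,p,q}$. Its space contains $U(v)\xi\otimes W(v)d$ for every $\xi$, so $Y(v)$ is not nilpotent. Choose a factor $Y'$ of $Y$ with $Y'(v)\ne0$. It is a factor of $W^{\otimes2}=B^{\otimes4}$.

Suppose $U(w)\ne0$. By (F1), some word $g=v\eta w\eta'v$ has $U(g)\ne0$. Then $g\notin\mathcal I$, so $W(g)$ has the same image and kernel as $W(v)$. Thus $W^{\otimes2}(g)$ is invertible on $E\otimes E$, and some polynomial $f$ with $f(0)=0$ satisfies
$$W^{\otimes2}(v)=f\big(W^{\otimes2}(g)\big)\,W^{\otimes2}(v).$$
This identity passes to $Y'$. Hence $Y'(g)\ne0$, and so $Y'(w)\ne0$.

Applied to all powers of a word, this shows that $\rho(U(w))>0$ implies $\rho(Y'(w))>0$. In that case tightness gives $\rho(Y'(w))=\rho(B(w))^4\ge\rho(U(w))^2$. By (F5) and (F2), $\Lambda(U^{\otimes2})\le\Lambda(Y')\le\Lambda(Y)$. So (4) fails. ∎
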